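\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Rn}{\mathcal{R}_n}
\renewcommand{\epsilon}{\varepsilon}

\title{Minimax Rates in Regression Discontinuity Designs with Highly Predictive Covariates}
\author{Claude}
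\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far covariates can improve the rate of convergence in sharp regression discontinuity designs if they may explain nearly all of the outcome's variance at the cutoff. We assume sub-Gaussian tails, a bound on the second derivative of each conditional mean given the running variable, and a Lipschitz bound on each conditional covariance. For every number $p$ of covariates and every pair of covariance matrices at the cutoff, we determine the minimax error up to a constant factor by an explicit convex program. Its order always lies between $(n\log n)^{-1/2}$ and $n^{-2/5}$. For a fixed infinite list of predetermined covariates, an integral test decides whether $n^{-2/5}$ can be beaten. If the list is well-conditioned, explains the outcome completely with coefficients of order $k^{-a}$, and $p\geq n$, this is possible exactly for $a\geq3/5$, and root-$n$ accuracy is possible exactly for $a>1$. A multiscale Lasso-type estimator attains the bound without knowing the covariances if $\log p\leq n^{1/2-\epsilon}$, and the exponent $1/2$ cannot be increased.
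\end{abstract}

\section{Introduction}

In a regression discontinuity (RD) design, a treatment effect is identified by the jump of a regression function at a known cutoff \citep{HTV01}. Only observations near the cutoff are informative about this jump, and with two bounded derivatives the best rate of convergence is $n^{-2/5}$ \citep{Stone80}. Predetermined covariates are a common remedy for the resulting imprecision: subtracting a linear combination of them from the outcome leaves the jump unchanged and removes some of the noise \citep{CCFT19}.

\citet{KR23}, henceforth KR, extend this idea to high-dimensional covariates. They show that a post-Lasso estimator is asymptotically normal, with a variance proportional to the part of the outcome's variance that the covariates leave unexplained. Their Assumption (TCS) keeps this part away from zero. They remark that the rate of convergence might change without that assumption, and set the case aside as unrealistic. It is, however, the case that determines how much their approach can ultimately deliver. The variance formula alone suggests that the gains are unlimited as the list of covariates becomes more complete.

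In this paper, we find the limits of these gains. Like KR, we impose smoothness entry by entry: each conditional mean given the running variable has a bounded $r$th derivative, and each conditional covariance is Lipschitz. Each variable has sub-Gaussian tails. We do not assume sparsity, eigenvalue conditions, or a lower bound on the residual variance. Our main result determines the minimax error for \emph{every} pair of covariance matrices at the cutoff, up to constants that depend neither on these matrices nor on the number $p$ of covariates. For $r=2$, we obtain the following conclusions.

First, no set of covariates permits a rate faster than $(n\log n)^{-1/2}$, and some attain this rate. Second, explaining all of the variance need not improve the rate at all. For a fixed infinite list of predetermined covariates, of which a growing number is observed, let $V(R)$ be the smallest residual variance at the cutoff among adjustments with coefficients $1+\|\gamma\|_1\leq R$. The rate $n^{-2/5}$ can be improved if and only if
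$$\int_1^\infty\frac{dR}{R^{3/2}\,V(R)}=\infty.$$
Third, suppose that the list is well-conditioned, that it explains the outcome at the cutoff completely with coefficients of order $k^{-a}$, and that $p\geq n$. The minimax rate is then:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$1/2<a<3/5$ & $a=3/5$ & $3/5<a<1$ & $a=1$ & $a>1$\\
\midrule
$n^{-2/5}$ & $(n\log n)^{-2/5}$ & $n^{-(1+a)/4}$ & $(n/\log n)^{-1/2}$ & $(n\log n)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Fourth, if $\log p\leq n^{1/2-\epsilon}$, a single estimator, computed by convex optimization, attains the minimax rate for all covariance matrices at once. If $\log p\geq n^{1/2+\epsilon}$, no estimator does.

Our argument builds on the duality between optimal linear estimators and hardest two-point problems \citep{SY78,Donoho94}. The closest earlier lower bounds are those of \citet[Appendix B]{AK18}, who apply this theory to RD designs with covariates, taking the conditional covariance function as given. That entrywise bounds lead to $\ell_1$ penalties is also known, both for misspecified moments \citep{AK21} and for perturbed regressors \citep{XCM10}. When the residual variance is small, however, the unknown change of the covariances near the cutoff is no longer a higher-order matter. We construct a least favorable mean and a least favorable covariance function together, from the dual solution of one program that ranges over all bandwidths.

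The literature on covariates in RD designs also includes \citet{FH19}, \citet{NOR21}, \citet{KK23}, \citet{AOS25} and \citet{MSY26}. The gains established there concern the asymptotic variance at the usual nonparametric rate. To our knowledge, the rates above, the integral test and the threshold for $\log p$ are new. Our results hold up to constants, and so they add nothing to this literature about the best constant when the residual variance is bounded away from zero.

Section~\ref{sec:setup} describes the setup and the estimator. Section~\ref{sec:theory} states the assumptions and the main results, Section~\ref{sec:rates} derives explicit rates, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Setup and Method}\label{sec:setup}

\subsection{Setup and Preliminaries}

We observe $n$ independent copies of $(Y,X,Z)$, where $Y$ is the outcome, $X$ is the running variable, and $Z\in\IR^p$ contains $p\geq1$ covariates. A unit is treated if $X\geq0$. We put $W=(Y,Z^\top)^\top$, number its coordinates $0,\ldots,p$, and write $\mu(x)=\IE(W|X=x)$ and $\Sigma(x)=\Var(W|X=x)$. Subscripts $+$ and $-$ denote right and left limits at zero. The parameter of interest is the jump in the mean of the outcome, $\tau=\mu_{0+}-\mu_{0-}$.

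The predictive power of the covariates is described by the pair $\bS=(\Sigma_+,\Sigma_-)$. Let
$$\sigma^2(\gamma)=(1,-\gamma^\top)(\Sigma_++\Sigma_-)(1,-\gamma^\top)^\top,\qquad V(R)=\inf_{1+\|\gamma\|_1\leq R}\sigma^2(\gamma)\quad(R\geq1),$$
and $\sigma^2_{\min}=\inf_\gamma\sigma^2(\gamma)$. The asymptotic variance in KR is proportional to $\sigma^2(\gamma)$ at the best $\gamma$ supported on their target set of covariates. Throughout, $r\geq2$ is an integer and $\kappa=r/(2r+1)$, so that $n^{-\kappa}$ is the usual rate.

Let $h_j=2^{-j}$, and call $\{x:h_j/2<\pm x<h_j\}$ the \emph{band} $(j,\pm)$. A \emph{weight system} of depth $J$ is a collection $\bc$ of vectors $c_{j\pm}\in\IR^{1+p}$, $0\leq j\leq J$, such that
\begin{equation}\label{eq:system}
\sum_jc_{j+}=\sum_jc_{j-}=(1,-\gamma^\top)^\top\quad\text{for some }\gamma\in\IR^p.
\end{equation}
Each band thus has its own adjustment, and only the totals must agree across the cutoff. For $b\geq0$, define the convex function
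\begin{equation}\label{eq:F}
F(\bc;\bS,b)=\sum_{j,\pm}\frac{c_{j\pm}^\top\Sigma_\pm c_{j\pm}+(h_j+b)\|c_{j\pm}\|_1^2}{nh_j}+\Big(\sum_{j,\pm}h_j^r\|c_{j\pm}\|_1\Big)^2.
\end{equation}
Our benchmark is
$$\rho_n(\bS)=\min\big\{F(\bc;\bS,0)^{1/2}:\ \bc\text{ is a weight system of depth }J_n=\lfloor\log_2n\rfloor\big\}.$$

\subsection{Proposed Method}\label{sec:method}

The following estimator is designed to keep the proofs short, and we have not tried to optimize its constants. Let $\underline f$ be a lower bound on the density of $X$, let $\Lambda=\log^3(n)\log(2p+2)$, and suppose that $\Lambda\leq n$.

\begin{enumerate}
\item For $j\leq J_n'=\lfloor\frac12\log_2n\rfloor$, cut each band into $2r$ intervals of equal length, and keep every second one. We call these the $r$ \emph{cells} of the band. Put $N_j=\lfloor\underline fnh_j/(24r)\rfloor$. For $i=1,\ldots,3N_j$, take the $i$th observation, in sample order, from each cell, and interpolate the $r$ values of $W$ by a polynomial in $X$ of degree at most $r-1$. Let $D_{j\pm,i}\in\IR^{1+p}$ be its value at zero, and let $\bar D_{j\pm}$ be the average over $i\leq N_j$.
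\item Let the preliminary bandwidth $b=h_{j^*}$ be the smallest $h_j\geq\sqrt{\Lambda/n}$. With $N=N_{j^*}$, put
$$\hat\Sigma_\pm=\frac1{2N}\sum_{i=1}^N(D_{j^*\pm,N+i}-D_{j^*\pm,2N+i})(D_{j^*\pm,N+i}-D_{j^*\pm,2N+i})^\top.$$
\item Let $\hat\bc$ minimize $F(\bc;\hat\bS,b)$ over weight systems of depth $J_n'$, let $\hat\rho^2$ be the minimum, and put
$$\hat\tau=\sum_j\big(\hat c_{j+}^\top\bar D_{j+}-\hat c_{j-}^\top\bar D_{j-}\big).$$
\end{enumerate}
If some cell has too few observations, we put $\hat\tau=0$ and $\hat\rho=\infty$.

\subsection{Overview of Main Result}

We show that $\rho_n(\bS)$ is the order of the minimax error. To see what drives it, take $r=2$ and a weight system that uses a single bandwidth $h$. Then $F$ is of order
$$\frac{\sigma^2(\gamma)}{nh}+\frac{(1+\|\gamma\|_1)^2}{n}+h^4(1+\|\gamma\|_1)^2.$$
The first term is the familiar variance. The last is the worst-case squared bias, which grows with $\|\gamma\|_1$ because every covariate brings its own curvature. The middle term arises because an adjustment that is perfect at the cutoff can leave a variance of order $|x|(1+\|\gamma\|_1)^2$ at the point $x$. No choice of $h$ reduces it.

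Suppose that we adjust for the first $s$ of a list of uncorrelated covariates with coefficients $k^{-a}$, $1/2<a<1$. Then $\sigma^2(\gamma)\asymp s^{1-2a}$ and $\|\gamma\|_1\asymp s^{1-a}$. With the best $h$, the three terms add up to $s^{6/5-2a}n^{-4/5}+s^{2-2a}/n$. More covariates thus help only if $a>3/5$, and in that case the best choices are $s\asymp n^{1/4}$ and $h\asymp n^{-1/4}$, whatever the value of $a$. The logarithmic gains at $a=3/5$ and $a>1$ come from averaging over many bands that are equally informative.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

Fix constants $M,L>0$, $B\geq3$, $\underline f\in(0,1/2]$ and $\alpha\in(0,1/2)$.

\smallskip
\noindent\textbf{Assumption (RV):} (Running Variable). \emph{$X$ has a density that is at least $\underline f$ on $(-1,1)$.}

\smallskip
\noindent\textbf{Assumption (SM):} (Smooth Means). \emph{On $(-1,0)$ and on $(0,1)$, each $\mu_k$ is $r$ times differentiable with $|\mu_k^{(r)}|\leq M$. Moreover, $\mu_{k+}=\mu_{k-}$ for $k\geq1$.}

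\smallskip
\noindent\textbf{Assumption (LC):} (Lipschitz Covariances). \emph{On $(-1,0)$ and on $(0,1)$, each entry of $\Sigma(x)$ is $L$-Lipschitz. The diagonal entries of $\Sigma_\pm$ are at most one.}

\smallskip
Assumptions (SM) and (LC) are modeled on Assumption (D) in KR, which bounds two derivatives of each covariate's mean, three on the target set, and one derivative of each second moment. The cases $r=2$ and $r=3$ are therefore the most relevant ones. One difference is that we treat the outcome like any other coordinate. In particular, (LC) covers the variance of $Y$ and its covariances with all covariates, whereas (D) covers only its covariances with the target set.

\smallskip
\noindent\textbf{Assumption (TB):} (Tail Behavior). \emph{$\IE(\exp\{(W_k-\mu_k(x))^2/B^2\}|X=x)\leq2$ for all $k$ and $|x|<1$.}

\smallskip
This restricts single coordinates only. It holds for normal variables with variance at most two.

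Let $\IS$ be the set of all pairs of positive semi-definite matrices of size $1+p$ with diagonal entries at most one. For $\bS\in\IS$, let $\mathcal P(\bS)$ be the set of distributions that satisfy the four assumptions and have covariances $\bS$ at the cutoff. The \emph{minimax error} over $S\subseteq\IS$ is
$$\Rn(S)=\inf\Big\{t:\ \sup_{\bS\in S}\sup_{P\in\mathcal P(\bS)}\IP_P(|\tilde\tau-\tau|>t)\leq\alpha\text{ for some estimator }\tilde\tau\Big\}.$$
This is also the smallest half-length of a uniformly valid confidence interval of fixed length. We write $\Rn(\bS)$ if $S=\{\bS\}$, in which case the estimator may depend on $\bS$.

Unless stated otherwise, results hold for $n\geq n_0$, and $n_0$ and the constants in $\lesssim$ and $\asymp$ depend only on $(r,M,L,B,\underline f,\alpha)$. In particular, they do not depend on $p$ or $\bS$.

\subsection{Main Results and Discussion}

\begin{theorem}\label{thm:main}
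For all $p$ and all $\bS\in\IS$, it holds that $\Rn(\bS)\asymp\rho_n(\bS)$.
\end{theorem}

The next result shows that knowing $\bS$, and thus knowing which covariates matter, is worth at most a constant factor unless $p$ is extremely large.

\begin{theorem}\label{thm:adapt}
Fix $\epsilon_0>0$, on which $n_0$ and $C_2$ may depend. There are constants $C_1,C_2$ such that, if $\log p\leq n^{1-1/r-\epsilon_0}$, the estimator from Section~\ref{sec:method} satisfies
$$\IP_P\big(|\hat\tau-\tau|\leq C_1\hat\rho\leq C_2\rho_n(\bS)\big)\geq1-\alpha\quad\text{for all }\bS\in\IS\text{ and }P\in\mathcal P(\bS).$$
\end{theorem}

Thus $\hat\tau\pm C_1\hat\rho$ is a confidence interval that is valid over the whole model, and whose length adapts to $\bS$. To describe what happens for larger $p$, let $\IS(\sigma,R)$ be the set of $\bS\in\IS$ such that $\sigma^2(\gamma)\leq\sigma^2$ for some $\gamma$ with $\|\gamma\|_1\leq R$.

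\begin{theorem}\label{thm:ball}
Let $0\leq\sigma\leq1$, $R\geq1$ and $\Lambda\leq n$, and put
$$\phi_n=\min\bigg\{n^{-\kappa},\ R^{\frac1{2r+1}}\Big(\frac{\sigma^2}{n}\Big)^{\kappa}+\frac R{\sqrt n}+R\Big(\frac{\log p}{n^3}\Big)^{\kappa/2}\bigg\}.$$
Then $(\log n)^{-1/2}\phi_n\lesssim\Rn(\IS(\sigma,R))\lesssim(\log n)^{3/4}\phi_n$. The upper bound is attained by $\hat\tau$, which uses neither $\sigma$ nor $R$.
\end{theorem}

\begin{remark}[Number of Covariates]
The exponent $1-1/r$ in Theorem~\ref{thm:adapt} is sharp. Every $\bS\in\IS(0,1)$ has $\rho_n(\bS)\lesssim(n\log n)^{-1/2}$, see~\eqref{eq:spread}. If $\log p\asymp n^{1-1/r+\epsilon}$ with $0<\epsilon<1/r$, Theorem~\ref{thm:ball} shows that every estimator exceeds this order by a factor $n^{\epsilon\kappa/2}$ for some $\bS\in\IS(0,1)$. The loss persists for larger $p$, since one can append covariates that are pure noise.
\end{remark}

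\begin{remark}[Stronger Notions of Predetermination]
KR observe that the covariates do not contribute to the leading bias if the second derivatives of their means are continuous at the cutoff. Imposing this does not change the order of the minimax error. In the Gaussian distributions used for Theorem~\ref{thm:main}, the covariates' means are infinitely differentiable across the cutoff. If the covariate blocks of $\Sigma_+$ and $\Sigma_-$ agree, the entire conditional distribution of $Z$ is constant on a small neighborhood of the cutoff, whose size depends on $n$.
\end{remark}

\section{Explicit Rates}\label{sec:rates}

\subsection{The Range of Possible Rates}

\begin{corollary}\label{cor:range}
For all $p$ and all $\bS\in\IS$,
$$\sigma_{\min}\,n^{-\kappa}+(n\log n)^{-1/2}\lesssim\Rn(\bS)\lesssim n^{-\kappa}.$$
The lower bound is attained, for every $\delta\in[0,1]$, if $p=1$ and $\Sigma_\pm$ is the covariance matrix of $(\pm\delta Z,Z)$ with $\Var(Z)=1$. In this case $\sigma_{\min}^2=2\delta^2$.
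\end{corollary}

A residual variance that is bounded away from zero thus rules out any improvement of the rate.

\begin{remark}[One Adjusted Outcome Is Not Enough]
The first-order representations in \citet{CCFT19} and KR use the data only through $X$ and $Y-Z^\top\gamma$ with a nonrandom $\gamma$. Estimators of this kind can lose a power of $n$. In the example of Corollary~\ref{cor:range}, $Y-Z\gamma$ has variance at least $\delta^2$ on one side of the cutoff. Take normal errors and $h=(\delta^2/n)^{1/(2r+1)}$, and add to $\mu_0$ on that side a smooth bump of width $h$ and height $\epsilon h^r$. The Kullback--Leibler divergence between the two laws of the adjusted sample is $O(\epsilon^2)$, so the worst-case error is at least of order $(\delta^2/n)^\kappa$. For $r=2$ and $\delta=n^{-1/10}$ this is $n^{-12/25}$, while $\hat\tau$ attains $n^{-1/2}$.
\end{remark}

Exact sparsity and a perfect fit do not guarantee a better rate either.

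\begin{corollary}\label{cor:equal}
Let $\Sigma_+=\Sigma_-$ be the covariance matrix of $(s^{-1/2}\sum_{k\leq s}Z_k,Z^\top)^\top$, where $s\leq p$ and $\Var(Z)$ is the identity. Then $\Rn(\bS)\asymp\min\{n^{-\kappa},\sqrt{s/(n\log n)}\}$.
\end{corollary}

For $r=2$, the gain is thus at most a constant factor once $s\geq n^{1/5}\log n$. For comparison, Assumption (BW) in KR allows $s=o(n^{2/5}/\log p)$ at the usual bandwidth.

\subsection{An Integral Test}

A \emph{list} is a fixed pair of infinite arrays $(\Sigma_+,\Sigma_-)$ whose leading blocks belong to $\IS$, and whose covariate entries agree, as they do for predetermined covariates. With sample size $n$, we observe the first $p_n$ covariates, and $\bS_n$ denotes the corresponding blocks. The function $V$ of a list is defined by an infimum over finitely supported $\gamma$. In this subsection, constants and $n_0$ may also depend on the list.

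\begin{corollary}\label{cor:test}
Consider a list, let $p_n\to\infty$, and put
$$\mathcal I=\int_0^1\frac{dy}{V(y^{-r})}=\frac1r\int_1^\infty\frac{dR}{R^{1+1/r}V(R)}\in(0,\infty].$$
If $\mathcal I<\infty$, then $\Rn(\bS_n)\asymp n^{-\kappa}$. If $\mathcal I=\infty$, then $\Rn(\bS_n)=o(n^{-\kappa})$.
\end{corollary}

The first conclusion does not rely on heteroskedasticity. The proof shows that it also holds among Gaussian distributions for which $\Sigma(x)$ is constant on each side.

\begin{corollary}\label{cor:poly}
Consider a list with $\sigma^2(\gamma)\asymp\|\gamma-\gamma^*\|_2^2$ for all finitely supported $\gamma$, where $|\gamma_k^*|\asymp k^{-a}$ and $a>1/2$. Let $p_n\geq n$ and $a_*=(r+1)/(2r+1)$. Then
$$\Rn(\bS_n)\asymp\begin{cases}
n^{-\kappa}&\text{if }a<a_*,\\
(n\log n)^{-\kappa}&\text{if }a=a_*,\\
n^{-(r+a-1)/(2r)}&\text{if }a_*<a<1,\\
(n/\log n)^{-1/2}&\text{if }a=1,\\
(n\log n)^{-1/2}&\text{if }a>1.
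\end{cases}$$
\end{corollary}

The hypothesis holds if the eigenvalues of the covariates' covariance matrices are bounded away from zero and infinity, and $Y-\sum_k\gamma_k^*Z_k$ has zero variance on both sides of the cutoff. The changes of regime all lie outside the sparsity range of KR. With uncorrelated covariates and constant coefficients, their Assumption (AS) requires a target set of size at least of order $(nh/\log p)^{1/(2a)}$, which is compatible with (BW) only if $a>1$.

\section{Concluding Remarks}\label{sec:conclusion}

Under entrywise smoothness, the value of highly predictive covariates depends on how much variance they explain for a given $\ell_1$ norm of the coefficients. Two questions remain open. One is to find exact constants and an implementation that attains them. The other concerns covariances that are known to be smoother than Lipschitz. The limit $(n\log n)^{-1/2}$ is derived from (LC), and we do not claim that it holds in such smaller models.

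\appendix
\section{Proofs}

\subsection{Notation and Overview}

We prove the lower bound of Theorem~\ref{thm:main} in Section~\ref{app:lower}, and its upper bound and Theorem~\ref{thm:adapt} in Section~\ref{app:upper}. Section~\ref{app:eval} proves the corollaries, and Section~\ref{app:ball} proves Theorem~\ref{thm:ball}. The letter $C$ denotes constants that may change from line to line. We fix an even, infinitely differentiable function $\chi$ that is nonincreasing in $|x|$, equals one for $|x|\leq1/2$, and vanishes for $|x|\geq1$.

We use the following \emph{testing bound}. Consider two mixtures of sampling distributions from the model, on which $\tau=0$ and $\tau=\Delta>0$, respectively. If their total variation distance is less than $1-2\alpha$, the minimax error is at least $\Delta/2$. Indeed, for an estimator with error $t<\Delta/2$, the event $|\tilde\tau|\leq t$ would have probability at least $1-\alpha$ under the first mixture and at most $\alpha$ under the second.

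\subsection{Preliminary Results}

Let $j_0=\lceil(\log_2n)/(2r)\rceil$. Then $nh_{j_0}^{2r}\leq1$ and $\sum_{j\geq j_0,\pm}nh_j^{2r}\leq4$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:finebias}
\sum_{j\geq j_0,\pm}h_j^r\|c_{j\pm}\|_1\leq2\Big(\sum_{j\geq j_0,\pm}\|c_{j\pm}\|_1^2/n\Big)^{1/2}.
\end{equation}
Spreading $(1,-\gamma^\top)^\top$ evenly over $j_0\leq j\leq J_n$ on both sides therefore shows that
\begin{equation}\label{eq:spread}
\rho_n(\bS)\lesssim(1+\|\gamma\|_1)(n\log n)^{-1/2}\quad\text{if }\sigma^2(\gamma)=0.
\end{equation}
Let $\rho(J)^2$ be the minimum of $F(\cdot\,;\bS,0)$ at depth $J$. It is attained and positive because $F^{1/2}$ is a norm.

\begin{lemma}\label{lem:depth}
If $j_0\leq J\leq J'$ and $K=\lceil(J'-j_0+1)/(J-j_0+1)\rceil$, then $\rho(J')^2\leq\rho(J)^2\leq10K\rho(J')^2$. In particular, $\rho(J_n')\asymp\rho_n(\bS)\asymp\rho(2J_n)$.
\end{lemma}
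\begin{proof}
The first inequality is clear. For the second, take a minimizer at depth $J'$. For $j\geq j_0$, move $c_{j\pm}$ to the band with index $j_0+\lfloor(j-j_0)/K\rfloor\leq\min(j,J)$ on the same side. This preserves~\eqref{eq:system}, and each band receives at most $K$ vectors. The map $c\mapsto c^\top\Sigma_\pm c/(nh_j)+\|c\|_1^2/n$ is a squared norm that increases with $j$. Hence the first sum in $F$ becomes at most $K\rho(J')^2$. By~\eqref{eq:finebias}, the second sum becomes at most $(1+2\sqrt K)\rho(J')$.
\end{proof}

\subsection{The Lower Bound for Known Covariances}\label{app:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $J=2J_n$ and $\rho=\rho(J)$. Let $\bc$ be a minimizer, and put $\beta=\sum_{j,\pm}h_j^r\|c_{j\pm}\|_1\leq\rho$.

\smallskip\noindent\textbf{The dual solution.}
At $\bc$, the function $F/2$ has the same directional derivatives as the convex function
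$$\mathbf d\mapsto\sum_{j,\pm}\Big\{\frac{d_{j\pm}^\top\Sigma_\pm d_{j\pm}}{2nh_j}+\Big(\frac{\|c_{j\pm}\|_1}n+\beta h_j^r\Big)\|d_{j\pm}\|_1\Big\}.$$
Thus $\bc$ also minimizes the latter subject to~\eqref{eq:system}. By the Karush--Kuhn--Tucker conditions, there are vectors $v_{j\pm}\in[-1,1]^{1+p}$ with $v_{j\pm}^\top c_{j\pm}=\|c_{j\pm}\|_1$, and multipliers $m_\pm\in\IR^{1+p}$ that agree in the coordinates $k\geq1$, such that
\begin{equation}\label{eq:kkt}
\frac{A_{j\pm}c_{j\pm}}{nh_j}+\beta h_j^rv_{j\pm}=\pm\rho\,m_\pm,\qquad\text{where }A_{j\pm}=\Sigma_\pm+h_jv_{j\pm}v_{j\pm}^\top.
\end{equation}
Multiplying by $c_{j\pm}^\top$ and summing shows that the zeroth coordinate of $m_+-m_-$ equals $\rho$.

For positive semi-definite $A$, let $Q(u,A)=\sup_z(2z^\top u-z^\top Az)$. This function is jointly convex, positively homogeneous, and decreasing in $A$. It satisfies $Q(Ac,A)=c^\top Ac$, and $Q(u,A)/2$ is the Kullback--Leibler divergence between $\mathcal N(u,A)$ and $\mathcal N(0,A)$, also for singular $A$. With $u_{j\pm}=\pm A_{j\pm}c_{j\pm}/(\rho nh_j)$, we get from~\eqref{eq:kkt} and~\eqref{eq:F} that
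\begin{equation}\label{eq:dual}
\|u_{j\pm}-m_\pm\|_\infty\leq h_j^r,\qquad\sum_{j,\pm}nh_jQ(u_{j\pm},A_{j\pm})=\sum_{j,\pm}\frac{c_{j\pm}^\top A_{j\pm}c_{j\pm}}{\rho^2nh_j}\leq1.
\end{equation}

\smallskip\noindent\textbf{Two distributions.}
Put $\psi_0(x)=1-\chi(x/h_1)$ and $\psi_j(x)=\chi(x/h_j)-\chi(x/h_{j+1})$ for $1\leq j\leq J$. On $(-1,1)$, the function $\psi_j$ is nonnegative, vanishes unless $h_j/4<|x|<h_j$, and satisfies $|\psi_j^{(l)}|\leq Ch_j^{-l}$ for $l\leq r$. Each $x$ lies in at most two of these regions. The sum $\sum_j\psi_j$ is at most one, and equals one for $|x|\geq h_{J+1}$. For $\epsilon\in(0,1]$ and $\pm x\in(0,1)$, let
$$\mu(x)=\epsilon\Big(m_\pm+\sum_j\psi_j(x)(u_{j\pm}-m_\pm)\Big),\qquad\Sigma(x)=\Sigma_\pm+\epsilon\sum_j\psi_j(x)h_jv_{j\pm}v_{j\pm}^\top.$$
Let $X$ be uniform on $(-1,1)$. Given $X=x$, let $W\sim\mathcal N(0,\Sigma(x))$ under $P_0$ and $W\sim\mathcal N(\mu(x),\Sigma(x))$ under $P_1$. By~\eqref{eq:dual}, the entries of $\mu^{(r)}$ and $\Sigma'$ are bounded by $C\epsilon$. Near zero, the two functions equal $\epsilon m_\pm$ and $\Sigma_\pm$, and all variances are at most two. For a small constant $\epsilon$, both distributions therefore belong to $\mathcal P(\bS)$. Their jumps are $0$ and $\epsilon\rho$.

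\smallskip\noindent\textbf{Their distance.}
For $\pm x\geq h_{J+1}$, we have $\mu(x)=\epsilon\sum_j\psi_j(x)u_{j\pm}$ and $\Sigma(x)\succeq\epsilon\sum_j\psi_j(x)A_{j\pm}$. Hence
$$Q(\mu(x),\Sigma(x))\leq\epsilon\sum_j\psi_j(x)Q(u_{j\pm},A_{j\pm}),$$
and~\eqref{eq:dual} gives $n\IE\{Q(\mu(X),\Sigma(X))\Ind(|X|\geq h_{J+1})\}\leq\epsilon$. The probability that some $|X_i|$ is below $h_{J+1}$ is at most $nh_{J+1}\leq2/n$. We apply Pinsker's inequality conditionally on the $X_i$, and then Jensen's inequality. This bounds the total variation distance between the two samples by $2/n+\sqrt\epsilon$. For small $\epsilon$, the testing bound gives $\Rn(\bS)\geq\epsilon\rho/2$, and Lemma~\ref{lem:depth} completes the proof.
\end{proof}

\subsection{The Estimator}\label{app:upper}

\subsubsection{The Result and Proof Structure}

\begin{proposition}\label{prop:upper}
Let $\Lambda\leq n$, and let $\bar\rho^2$ be the minimum of $F(\cdot\,;\bS,b)$ at depth $J_n'$. For all $P\in\mathcal P(\bS)$, it holds with probability at least $1-\alpha$ that $|\hat\tau-\tau|\leq C_1\hat\rho\leq C\bar\rho$. The same is true for arbitrary $p$ if Step 2 is replaced by $\hat\bS=\bS$ and $b=0$.
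\end{proposition}

The last sentence and Lemma~\ref{lem:depth} give the upper bound in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
For large $n$, we have $\Lambda\leq n$ and $j_0+(\epsilon_0/3)\log_2n\leq j^*\leq J_n'$. Since $b\leq h_j$ for $j\leq j^*$, it follows that $\bar\rho^2\leq2\rho(j^*)^2$. By Lemma~\ref{lem:depth}, this is at most $C\rho_n(\bS)^2/\epsilon_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The expected number of observations in a cell of band $(j,\pm)$ is at least $6N_j$, and $N_j\asymp nh_j\geq\sqrt n$. By Chernoff's bound, all cells have enough observations with probability tending to one, uniformly in $P$. We condition on an assignment of the observations to cells for which this is so. The $D_{j\pm,i}$ are then independent, and identically distributed within bands. Let $\Gamma_{j\pm}$ be their covariance matrix.

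Each of them has the form $\sum_{l\leq r}\ell_lW_{(l)}$, with Lagrange weights $\ell_l$ that depend on $X_{(1)},\ldots,X_{(r)}$. The weights sum to one, so $\sum_l\ell_l^2\geq1/r$. Since the cells are $h_j/(4r)$ apart, $|\ell_l|\leq(4r)^{r-1}$. The interpolation error formula gives $\|\sum_l\ell_l\mu(X_{(l)})-\mu_\pm\|_\infty\leq Mh_j^r$, and (LC) gives $|c^\top(\Sigma(X_{(l)})-\Sigma_\pm)c|\leq Lh_j\|c\|_1^2$. By the law of total variance, for all $c$,
\begin{equation}\label{eq:gamma}
c^\top\Gamma_{j\pm}c\leq C\big(c^\top\Sigma_\pm c+h_j\|c\|_1^2\big),\qquad c^\top\Sigma_\pm c\leq r\,c^\top\Gamma_{j\pm}c+Lh_j\|c\|_1^2.
\end{equation}
By~\eqref{eq:system} and (SM), $\tau=\sum_j(\hat c_{j+}^\top\mu_+-\hat c_{j-}^\top\mu_-)$. The $\bar D_{j\pm}$ are independent of each other and of $\hat\bS$. Thus
\begin{equation}\label{eq:mse}
\IE\big((\hat\tau-\tau)^2\,\big|\,\hat\bS\big)\leq CF(\hat\bc;\bS,0).
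\end{equation}
If $\hat\bS=\bS$ and $b=0$, Markov's inequality finishes the proof.

Otherwise, the differences in Step 2, divided by $\sqrt2$, have second moment matrix $\Gamma_{j^*\pm}$. By (TB) and the bounds above, their coordinates have sub-Gaussian norm at most $C$. Also $\Lambda/N\leq C\Lambda/(nb)\leq Cb$. Lemma~\ref{lem:iso} below and~\eqref{eq:gamma} show that, with probability at least $1-4/n$,
$$c^\top\Sigma_\pm c\leq C\big(c^\top\hat\Sigma_\pm c+b\|c\|_1^2\big)\quad\text{for all }c.$$
On this event, the right-hand side of~\eqref{eq:mse} is at most $C\hat\rho^2$. Finally, let $\bc$ be a nonrandom weight system attaining $\bar\rho$. Then $\IE\hat\rho^2\leq\IE F(\bc;\hat\bS,b)\leq C\bar\rho^2$ by~\eqref{eq:gamma}. Two applications of Markov's inequality, each at level $\alpha/4$, give the claim.
\end{proof}

\subsubsection{Supporting Results}

The following bound is of a known type \citep[cf.][]{SST10}. We prove it by applying the sampling argument of \citet{SFBL98} at several levels.

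\begin{lemma}\label{lem:iso}
Let $G_1,\ldots,G_N$ be independent copies of $G\in\IR^d$, where $N\leq n$, $n\geq3$, and each coordinate satisfies $\IE\exp((G^{(k)})^2)\leq2$. With probability at least $1-2/n$, it holds for all $c$ that
$$\IE(c^\top G)^2\leq\frac CN\sum_{i=1}^N(c^\top G_i)^2+C\frac{\log^3(n)\log(2d)}N\|c\|_1^2.$$
\end{lemma}
\begin{proof}
Write $P$ and $P_N$ for the true and the empirical measure, and let $\|c\|_1=1$. Put $T=2\sqrt{\log n}$, and split $G=\bar G+G'$, where $G'$ keeps the coordinates that exceed $T$ in absolute value. Then $\IE\exp((G'^{(k)})^2/2)\leq1+2n^{-2}$. It follows that $P(G'^{(k)})^2\leq4n^{-2}$. It also follows, by Markov's inequality, that $\max_kP_N(G'^{(k)})^2\leq2\log(edn)/N$ with probability at least $1-1/n$. By Minkowski's inequality, the same bounds hold for $c^\top G'$. It thus suffices to prove the claim for $f=c^\top\bar G$, which satisfies $|f|\leq T$.

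For $1\leq l\leq l_0=\lceil\log_2n\rceil$, let $t_l=2^{-l}T$ and $m_l=\lceil32\cdot4^l\log(2n)\rceil$. Let $\mathcal G_l$ be the set of averages of $m_l$ functions of the form $\pm\bar G^{(k)}$, so that $|\mathcal G_l|\leq(2d)^{m_l}$. Every event $E$ satisfies $\IE\exp(-NP_N(E))\leq\exp(-NP(E)/2)$. A union bound shows that, with probability at least $1-1/n$,
$$P(|g|>t_l/2)\leq2P_N(|g|>t_l/2)+2z_l/N\quad\text{for all }l\text{ and }g\in\mathcal G_l,$$
where $z_l=m_l\log(2d)+\log(nl_0)$.

Now draw $g\in\mathcal G_l$ at random, choosing each of its terms independently to be $\operatorname{sign}(c_k)\bar G^{(k)}$ with probability $|c_k|$. By Hoeffding's inequality, $|g-f|>t_l/4$ has probability at most $1/n$ at every point. Averaging the last display over $g$ gives
$$P(|f|>t_l)\leq2P_N(|f|>t_l/4)+3/n+2z_l/N.$$
Multiply by $4t_l^2$ and sum over $l$. The claim follows from
$$f^2\leq t_{l_0}^2+\sum_l4t_l^2\Ind(|f|>t_l),\qquad\sum_lt_l^2\Ind(|f|>t_l/4)\leq22f^2,$$
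and $\sum_lt_l^2z_l\leq C\log^3(n)\log(2d)$.
\end{proof}

\subsection{Computing the Rates}\label{app:eval}

By Theorem~\ref{thm:main}, it suffices to evaluate $\rho=\rho_n(\bS)$.

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Let $g=n^{-1/(2r+1)}$. Taking $\gamma=0$ and a single $j$ with $h_j\asymp g$ gives the upper bound. For the lower bound, let $\bc$ be a minimizer. Since $\sum_j\|c_{j+}\|_1\geq1$, we have $\rho^2\geq\sum_j\|c_{j+}\|_1^2/n\geq1/(n(J_n+1))$. Next, put $\|c\|_\pm=(c^\top\Sigma_\pm c)^{1/2}\leq\|c\|_1$. By the Cauchy--Schwarz inequality,
$$\Big\|\sum_jc_{j\pm}\Big\|_\pm\leq\sum_{h_j\leq g}\|c_{j\pm}\|_\pm+\sum_{h_j>g}\|c_{j\pm}\|_1\leq\rho\sqrt{2ng}+\rho g^{-r}\leq3\rho n^\kappa.$$
Thus $\sigma_{\min}\lesssim\rho n^\kappa$ by~\eqref{eq:system}.

In the example, spread $(1,\mp\delta)^\top$, which is in the kernel of $\Sigma_\pm$, evenly over the bands $(j,\pm)$ with $j_0\leq j\leq J_n$. Add $(0,\pm\delta)^\top$ on one band $(j,\pm)$ with $h_j\asymp g$. Both totals equal $(1,0)^\top$. By~\eqref{eq:finebias} and the triangle inequality, $F^{1/2}\lesssim(n\log n)^{-1/2}+\delta n^{-\kappa}$.
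\end{proof}

The other corollaries rest on a scalar version of the program. For $t>0$, put
$$I_n(t)=\sum_{j=0}^{J_n}I_{n,j}(t),\qquad I_{n,j}(t)=\sup_{1\leq R\leq t/h_j^r}\frac{nh_j}{V(R)+h_jR^2},$$
where $V$ refers to the observed covariates and an empty supremum is zero.

\begin{lemma}\label{lem:scalar}
If $\Sigma_+=\Sigma_-$, then $\frac14\min\{t^2,1/I_n(t)\}\leq\rho^2\leq4t^2+2/I_n(t)$ for all $t>0$.
\end{lemma}
\begin{proof}
For the upper bound, take $c_{j\pm}=(I_{n,j}(t)/I_n(t))(1,-\gamma_j^\top)^\top$, where $\gamma_j$ attains the supremum defining $I_{n,j}(t)$.

For the lower bound, convexity and symmetry give a minimizer with $c_{j+}=c_{j-}=c_j$. Let $w_j$ be the zeroth coordinate of $c_j$. Let $E$ be the set of $j$ with $w_j\neq0$ and $R_j:=\|c_j\|_1/|w_j|\leq\rho/h_j^r$. Then $\sum_{j\notin E}|w_j|\leq\sum_jh_j^r\|c_j\|_1/\rho\leq1/2$, so $\sum_{j\in E}|w_j|\geq1/2$. By the Cauchy--Schwarz inequality,
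$$\rho^2\geq\sum_{j\in E}w_j^2\,\frac{V(R_j)+h_jR_j^2}{nh_j}\geq\sum_{j\in E}\frac{w_j^2}{I_{n,j}(\rho)}\geq\frac1{4I_n(\rho)}.$$
Since $I_n$ is nondecreasing, either $\rho>t$ or $\rho^2\geq1/(4I_n(t))$.
\end{proof}

In particular, $\rho\asymp t$ whenever $I_n(t)\asymp t^{-2}$. We note one more consequence. Suppose that $\Sigma_+=\Sigma_-$ and $V(R)\geq1/32$ for all $R\in[1,R_0]$, which is no restriction if $0<R_0<1$. Then $I_{n,j}(t)\leq32nh_j+n/R_0^2$, and so $I_n(n^{-\kappa})\lesssim n^{2\kappa}+n\log n/R_0^2$. Hence
\begin{equation}\label{eq:R0}
\rho\gtrsim\min\{n^{-\kappa},R_0(n\log n)^{-1/2}\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
If $\|\gamma\|_1\leq\sqrt s/2$, then $\sum_{k\leq s}(s^{-1/2}-\gamma_k)^2\geq1/4$. So~\eqref{eq:R0} applies with $R_0=\sqrt s/2$. The upper bound follows from~\eqref{eq:spread} and Corollary~\ref{cor:range}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
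Write $V_n$ for the function associated with $\bS_n$. Then $V_n\geq V$ and $V_n\to V$ pointwise. If $\inf V>0$, then $\mathcal I<\infty$, and Corollary~\ref{cor:range} gives the claim. Otherwise, one sequence of linear combinations of the covariates approximates $Y$ in variance on both sides. Since the covariate entries of the two arrays agree, passing to the limit shows that all entries agree. Thus Lemma~\ref{lem:scalar} applies. Put $g=t^{1/r}$.

Let $\mathcal I<\infty$. Since $V$ is nonincreasing,
$$I_n(t)\leq\sum_{h_j\leq g}\frac{nh_j}{V((g/h_j)^r)}\leq2n\int_0^g\frac{dx}{V((g/x)^r)}=2ng\mathcal I.$$
Taking $t=(n\mathcal I)^{-\kappa}$ gives $\rho\gtrsim(n\mathcal I)^{-\kappa}$.

Let $\mathcal I=\infty$, and take $t=\epsilon n^{-\kappa}$. If $h_j\leq x<2h_j$ and $x\leq g$, then $R=(g/x)^r$ is admissible in $I_{n,j}(t)$. Hence, for large $n$,
$$I_n(t)\geq ng\int_{h_{J_n}/g}^1\frac{dy}{V_n(y^{-r})+gy^{-2r}}.$$
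By Fatou's lemma, the integral tends to infinity. Since $ng=\epsilon^{1/r}n^{2\kappa}$, we get $\limsup n^\kappa\rho\leq2\epsilon$ for every $\epsilon>0$.

For the homoskedastic claim, delete the term $h_j\|c_{j\pm}\|_1^2$ from $F$, and the terms $h_jv_{j\pm}v_{j\pm}^\top$ from Section~\ref{app:lower}. That argument then bounds the homoskedastic minimax error from below by the value of the reduced program at depth $2J_n$. The proofs of the bounds $\sigma_{\min}n^{-\kappa}$ and $(n\mathcal I)^{-\kappa}$ use neither the deleted term nor the depth.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
As above, $\Sigma_+=\Sigma_-$. Let $S(s)=1+\sum_{k\leq s}|\gamma_k^*|\gtrsim s^{1-a}$. Truncating $\gamma^*$, and using $S(s)\leq1+\|\gamma\|_1+\sqrt s\|\gamma-\gamma^*\|_2$, we obtain
\begin{equation}\label{eq:S}
V_n(S(s))\lesssim s^{1-2a}\ \text{ for }s\leq p_n,\qquad S(s)\leq R+C\sqrt{sV(R)}\ \text{ for all }s,R.
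\end{equation}
With $s=2^j\leq p_n$, this gives
\begin{equation}\label{eq:term1}
I_{n,j}(t)\lesssim n/S(2^j)^2,\quad\text{with }\asymp\text{ in place of }\lesssim\text{ if }h_j^rS(2^j)\leq t.
\end{equation}

\smallskip\noindent\textbf{The case $a\geq1$.}
Let $t$ be the claimed rate. Only indices $j\gtrsim\log n$ contribute to $I_n(t)$, and every $j\geq J_n/2$ satisfies the condition in~\eqref{eq:term1}. For these indices, $S(2^j)\asymp1$ if $a>1$, and $S(2^j)\asymp\log n$ if $a=1$. Thus $I_n(t)$ is of order $n\log n$ and $n/\log n$, respectively, which is $t^{-2}$.

\smallskip\noindent\textbf{The case $a<1$.}
Now $S(s)\asymp s^{1-a}$. Put $\zeta=r(2a-1)/(1-a)$, which increases in $a$ and equals one at $a_*$. Choose $s\asymp R^{1/(1-a)}$ with $S(s)\geq2R$ in~\eqref{eq:S}. This gives $V(R)\gtrsim R^{-\zeta/r}$. With $g=t^{1/r}$, it follows that
\begin{equation}\label{eq:term2}
I_{n,j}(t)\lesssim nh_j(g/h_j)^\zeta.
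\end{equation}
If $\zeta<1$, then $\mathcal I<\infty$, and Corollary~\ref{cor:test} applies.

If $\zeta>1$, let $h=h_{j_0}$ and $t=h^rS(1/h)\asymp n^{-(r+a-1)/(2r)}$. Then $I_{n,j_0}(t)\asymp nh^{2-2a}\asymp t^{-2}$, and the bounds~\eqref{eq:term1} and~\eqref{eq:term2} are both of this order at $j_0$. The first decays geometrically as $j$ increases, and the second as $j$ decreases. So $I_n(t)\asymp t^{-2}$.

If $\zeta=1$, let $t=(n\log n)^{-\kappa}$. Then~\eqref{eq:term2} gives $I_n(t)\lesssim ng\log n=t^{-2}$. Conversely, consider the indices with $n^{-1/(2r)}\leq h_j\leq g/S(1)$, whose number is of order $\log n$. For each, let $s$ be the largest integer with $S(s)\leq(g/h_j)^r$. Then $s\asymp(g/h_j)^{2r+1}\leq1/h_j$, and so $V_n(S(s))+h_jS(s)^2\lesssim s^{1-2a}\asymp h_j/g$. Each such index contributes at least a multiple of $ng$, and $I_n(t)\asymp t^{-2}$.
\end{proof}

\subsection{The Cost of Unknown Covariances}\label{app:ball}

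\begin{proof}[Proof of Theorem~\ref{thm:ball}]
\textbf{Upper bound.}
We bound $\bar\rho$ in Proposition~\ref{prop:upper}. Taking $\gamma=0$ gives $\bar\rho\lesssim n^{-\kappa}$. Next, put $q=(\sigma/R)^2+b+n^{-1/(2r)}$. Use the $\gamma$ from the definition of $\IS(\sigma,R)$ on a single $j$ with $h_j\asymp(q/n)^{1/(2r+1)}\geq n^{-1/(2r)}$. This gives $\bar\rho\lesssim R(q/n)^\kappa$. Since $b\leq2\sqrt{\Lambda/n}$ and $3/5\leq3\kappa/2<3/4$, the claim follows.

\smallskip\noindent\textbf{The first two terms of the lower bound.}
It suffices to treat the three summands in $\phi_n$ separately, each capped at $n^{-\kappa}$. Let $X$ be uniform on $(-1,1)$, and let $\xi,\eta,Z_2,\ldots,Z_p$ be standard normal, all independent. For $0\leq\nu^2\leq1/2$, put
\begin{equation}\label{eq:base}
Y=\mu_0(X)+\xi/4,\qquad Z_1=\mu_1(X)+\xi/(2R)+\nu\eta.
\end{equation}
If $\nu=0$, then $\bS\in\IS(0,R)$ and~\eqref{eq:R0} applies with $R_0=R/4$. By Theorem~\ref{thm:main}, this yields the second summand up to the factor $(\log n)^{-1/2}$.

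For $\nu>0$, let $t=\min\{n^{-\kappa},R(\nu^2/n)^\kappa\}$, $g=t^{1/r}$ and $h=(t/R)^{1/r}$. Under $P_0$, both means vanish. Under $P_1$, they vanish for $x<0$, and for $x\geq0$ they are
$$\mu_0(x)=\epsilon t\chi(x/g),\qquad\mu_1(x)=(2\epsilon t/R)\{\chi(x/g)-\chi(x/h)\}.$$
For small $\epsilon$, (SM) holds and $\tau=\epsilon t$. Given $X$, the variables $Y$ and $Z_1-2Y/R$ are independent, with variances $1/16$ and $\nu^2$. The Kullback--Leibler divergence between the two samples is therefore at most
$$Cn\epsilon^2t^2\big\{g+h/(R\nu)^2\big\}\leq2C\epsilon^2.$$
If $\sigma>0$, take $\nu=\sigma/(2R)$. The adjustment $Y-RZ_1/2$ shows that $\bS\in\IS(\sigma,R)$, and the testing bound yields the first summand.

\smallskip\noindent\textbf{The third term of the lower bound.}
We may assume that $\log p\geq n^{1-1/r}$, since otherwise the second summand is larger. We let a hidden set of covariates explain $\eta$ at the cutoff, and show that this cannot be detected. The second moment argument is of the kind used in sparse regression by \citet{ITV10} and \citet{CG17}.

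Let $s=\lceil C_0\sqrt{n/\log p}\rceil$ for a large constant $C_0\geq2$, and let $\nu^2=1/s$. Form $s$ disjoint groups of $m=\lfloor(p-1)/s\rfloor$ covariates among $Z_2,\ldots,Z_p$. Since $\log p\geq\sqrt n$, we have $\log m\geq\frac12\log p$ for large $n$, and $s/\sqrt m\to0$ uniformly in $p$. For a set $\pi$ that contains one index from each group, put $U_\pi=s^{-1/2}\sum_{k\in\pi}Z_k$. In~\eqref{eq:base}, replace $\eta$ by
$$\eta_\pi=\theta(X)U_\pi+\sqrt{1-\theta(X)^2}\,\eta,\qquad\theta(x)=\max(0,1-Ls|x|).$$
The only covariances that change are those between $Z_1$ and $Z_k$, $k\in\pi$. They become $\theta(x)/s$, so (LC) holds. The variable $Y-\frac R2(Z_1-s^{-1}\sum_{k\in\pi}Z_k)$ has zero variance at the cutoff. Hence both modified distributions have $\bS\in\IS(0,R)$.

Draw $\pi$ uniformly. For either choice of the means, the data are a fixed function of $(X,\xi,\eta_\pi,Z_2,\ldots,Z_p)$, so it suffices to compare samples of this vector with samples in which $\eta$ replaces $\eta_\pi$. We condition on the $X_i$. By Mehler's formula, the likelihood ratio of one observation is $\sum_{l\geq0}\theta^lH_l(\eta)H_l(U_\pi)$, where $\theta=\theta(X_i)<1$ and the $H_l$ are the orthonormal Hermite polynomials. The correlation of $U_\pi$ and $U_{\pi'}$ is $\omega=|\pi\cap\pi'|/s\in[0,1]$. The product of the likelihood ratios for $\pi$ and $\pi'$ therefore has expectation
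$$\sum_{l\geq0}\theta^{2l}\omega^l=(1-\omega\theta^2)^{-1}\leq(1-\theta^2)^{-\omega}.$$
Put $\Theta=-\sum_i\log(1-\theta(X_i)^2)$. For independent $\pi$ and $\pi'$, the count $s\omega$ is binomial with parameters $s$ and $1/m$. The conditional chi-squared divergence of the mixture is thus at most
$$\IE_{\pi,\pi'}e^{\omega\Theta}-1\leq(1+e^{\Theta/s}/m)^s-1.$$
If $\Theta/s\leq\frac12\log m$, this is at most $\exp(s/\sqrt m)-1=o(1)$. Moreover,
$$\IE\Theta\leq n\int_0^{1/(Ls)}\log\frac1{Lsx}\,dx=\frac n{Ls},$$
so $\Theta/s>\frac12\log m$ has probability at most $4/(LC_0^2)$. Each mixture is therefore within $4/(LC_0^2)+o(1)$, in total variation, of the corresponding sample from~\eqref{eq:base}. The distance between the two mixtures is then at most $C\epsilon+8/(LC_0^2)+o(1)$. For small $\epsilon$ and large $C_0$, the testing bound gives a lower bound of order $\min\{n^{-\kappa},R(sn)^{-\kappa}\}$. Since $1/(sn)\asymp(\log p/n^3)^{1/2}$, this is the third summand.
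\end{proof}

\end{document}
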